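# ATLAS: Optimal Approximation Rates in Width, Spline Density and Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

ATLAS, the architecture of van Deventer and Bosman, is a signed sum of exponentials of additive cubic splines. Its universal approximation theorem does not say how large a model must be to reach a given accuracy. This paper proves an error bound for every continuous target in terms of the number of exponentials and the density of the splines. The bound has the optimal order on every Hölder class, unless the number of exponentials is exponentially large in the number of knots. For $n\ge2$ variables and any smoothness $s>0$, the best worst-case error with $P$ parameters has exact order $(P\log P)^{-s/n}$. This improves on the order $P^{-s/n}$ that limits all linear methods and all low-rank tensor models with fixed bases. Trainable knots would not improve it further. The logarithmic gain comes from a representation theorem for arrays by products of nonnegative vectors with separated supports.

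## 1 Introduction

A model that learns tasks in sequence can lose earlier tasks when its parameters are shared between distant inputs. Van Deventer and Bosman [1] designed ATLAS to limit such sharing. An ATLAS model of $n$ variables has $M$ positive and $M$ negative exponential terms. Each exponent is a sum of single-variable cubic splines with $\lambda$ trainable coefficients each, so the parameter count is proportional to $M\lambda$.

The main theorem of [1] writes every polynomial on the positive orthant as a signed sum of exponentials of additive functions. It follows that ATLAS can approximate any continuous function on a compact subset of that orthant [1, Theorems 1 and 4]. The argument spends two exponentials per monomial and gives no error estimate. It leaves open how accurate a model of a given size can be, and how parameters should be divided between exponentials and knots.

This paper answers both questions. For targets of Hölder smoothness $s>0$ on $[0,1]^n$, the worst-case error has exact order

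$$
M^{-s/(n-1)}\quad\text{if } M\le\lambda^{n-1},
\qquad\quad
\Big(M\lambda\log\frac{2M}{\lambda^{n-1}}\Big)^{-s/n}\quad\text{if }\lambda^{n-1}<M\le 2^{\lambda-1}\lambda^{n-1}.
$$

Over all models with at most $P$ parameters, with no restriction on their shape, the exact order is $(P\log P)^{-s/n}$. The upper bounds use the architecture of [1] without modification. The lower bounds hold even if every spline may choose its own knots.

## 2 Relevant Studies

Qualitative universality is known for ATLAS [1], for its successor ABEL-Spline [2], and for separable neural architectures [3]. No rate specific to ATLAS appears to have been published. Since linear exponents are splines, Mhaskar's theorem on smooth activations [4] gives it the rate $P^{-s/n}$. That order cannot be beaten when the parameters depend continuously on the target [5], or when the output is a polynomial of bounded degree in the parameters [6].

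An exponential of an additive function is a product of single-variable functions. Approximation by $M$ arbitrary products was studied by Bazarkhanov and Temlyakov [7] and by Malykhin [8]. The closest earlier result is [8, Statement 4.2], which gives the order $M^{-s/(n-1)}$ for integer $s$. The factors there are unrestricted, and their cost is not counted. The first regime above recovers this order, and its lower bound is essentially Malykhin's. The second regime, the location of the transition and the optimal order in $P$ are new.

Logarithmic gains are known for multilayer ReLU networks, through the work of Shen, Yang and Zhang [9] and Nagler [10]. Networks of growing depth attain still faster rates. Those constructions compose many layers, whereas ATLAS has one layer of exponentials on fixed spline features.

Several ideas in the proofs are borrowed. Cutting a matrix into strips of logarithmic height and grouping equal columns is Lupanov's method [11]. The coupling in Lemma 1 is a truncated, coordinatewise version of an example of Puccetti, Rigo, Wang and Wang [12, Example 2.6]. Lemma 2 uses it to build a real-valued analogue of a batch code [13]. Gaussian lattice sums are a standard tool [14]. The lower bounds count sign patterns as in [6, 8], after a substitution that makes exponentials polynomial on a grid, as in [15, 16].

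## 3 Notation

Throughout, $n\ge2$, $\Omega=[0,1]^n$ and $[L]=\{0,\dots,L-1\}$. Points and indices with $n$ components are bold. The symbol $\log$ has base 2, and $\|\cdot\|_p$ is the norm of $L_p(\Omega)$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $n$ and on the smoothness $m$ or $s$.

The modulus of smoothness of order $m$ is

$$
\omega_m(y,h)=\sup\Big\{\Big|\sum_{i=0}^m(-1)^i\binom mi y(\mathbf x+i\mathbf v)\Big| : |\mathbf v|\le h,\ \ \mathbf x,\ \mathbf x+m\mathbf v\in\Omega\Big\}.
$$

Write $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$. The class $\mathcal H^s$ consists of the functions on $\Omega$ whose partial derivatives of order at most $k$ are bounded by 1, those of order $k$ being $\alpha$-Hölder with constant 1. Its members satisfy $\omega_{k+1}(y,h)\le Ch^s$.

## 4 Separated Representation Theorem

The exponential of a spline can have many narrow peaks, provided they are several knot intervals apart. This motivates the following definition.

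**Definition 1 ($K$-product).** A vector indexed by integers is *$K$-separated* if any two indices in its support differ by at least $K$. A *$K$-product* is an array $u_1\otimes\dots\otimes u_n$ whose factors are nonnegative and $K$-separated.

An array on $[KQ]^n$ with entries in $\{0,1\}$ is a sum of $K^nQ^{n-1}$ such products: split each line in the first direction by residues modulo $K$. The aim is to save a factor $\log K$. Grouping equal columns does not suffice, because equal columns may be adjacent. Each column is therefore first written in terms of three vectors whose distributions have a common upper bound, whatever the column.

For an integer $t\ge1$ and $z\in\mathbb N_0^t$, put

$$
2^z=(2^{z_1},\dots,2^{z_t}),\qquad \mu(z)=2^{-|z|_1-t},\qquad \mathcal Z=\{z\in\mathbb N_0^t:|z|_1\le3t\}.
$$

Then $\mu$ is a probability distribution on $\mathbb N_0^t$, and $|\mathcal Z|=\binom{4t}{t}\le2^{4t}$.

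**Lemma 1.** *For each $a\in\{0,1\}^t$ there is a random triple $(X,Y,Z)\in\mathcal Z^3$ such that*

$$
a=2^X+2^Y-2\cdot2^Z, \tag{1}
$$

*and each of $X,Y,Z$ takes any value $z$ with probability at most $2\mu(z)$.*

*Proof.* Treat the $t$ coordinates independently. Let $\Pr(Z_j=k)=2^{-k-1}$ for $k\ge0$. If $a_j=0$, set $X_j=Y_j=Z_j$. If $a_j=1$, let $(X_j,Y_j)$ be $(0,Z_j+1)$ or $(Z_j+1,0)$ according to an independent fair coin. Identity (1) holds in both cases.

In the second case, $\Pr(X_j=0)=1/2$ and $\Pr(X_j=k)=\frac12\,2^{-k}$ for $k\ge1$, and likewise for $Y_j$. So $X$, $Y$ and $Z$ all have distribution $\mu$.

Since $\mathbb E|Z|_1=t$, the event $|Z|_1\le2t$ has probability at least $1/2$. On this event all three vectors lie in $\mathcal Z$. Conditioning on it at most doubles each probability. ∎

**Lemma 2.** *Let $K\ge2^{7t}$ be an integer, and put $N_z=\lfloor3K\mu(z)+4t+2\rfloor$. Then $\sum_{z\in\mathcal Z}N_z\le4K$. Any list of $K$ vectors in $\{0,1\}^t$ has representations (1), with triples in $\mathcal Z^3$, such that each $z$ occurs at most $N_z$ times in each of the roles $X$, $Y$ and $Z$.*

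*Proof.* The sum is at most $3K+(4t+2)2^{4t}\le3K+2^{7t}\le4K$.

Apply Lemma 1 independently to the $K$ vectors. Fix $z$ and a role, and let $N$ count the occurrences of $z$ in that role. Then

$$
\mathbb E\,2^N\le(1+2\mu(z))^K\le2^{3K\mu(z)}.
$$

Markov's inequality gives $\Pr(N>N_z)\le2^{-4t-2}$. There are at most $3\cdot2^{4t}$ such events, so with probability at least $1/4$ none occurs. ∎

**Theorem 1 (Separated representation theorem).** *Let $K\ge2$ and $Q\ge1$ be integers. Every array on $[KQ]^n$ with entries in $\{0,1\}$ is a linear combination of $K$-products, with at most*

$$
672\,\frac{K^nQ^{n-1}}{\min\{\log K,\,Q\}}
$$

*terms.*

*Proof.* Put $t=\min\{Q,\max\{1,\lfloor\frac17\log K\rfloor\}\}$, so that $t\ge\frac1{14}\min\{\log K,Q\}$.

In the second coordinate, split each residue class modulo $K$ into $\lceil Q/t\rceil\le2Q/t$ groups of at most $t$ indices. A *strip* is obtained by choosing one group and fixing coordinates $3,\dots,n$. There are at most $2(KQ)^{n-1}/t$ strips. It suffices to represent each strip with $24K$ products.

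A strip is a matrix with at most $t$ rows and with $KQ$ columns, indexed by the first coordinate. Any vector supported on its row indices is $K$-separated. If $t=1$, splitting the columns by residues modulo $K$ gives $K$ products. Otherwise $K\ge2^{7t}$. Pad the strip to $t$ rows with zeros, and discard the extra rows at the end.

Divide the columns into $Q$ consecutive blocks of length $K$, and apply Lemma 2 to each block. Column $i$ becomes $2^{X(i)}+2^{Y(i)}-2\cdot2^{Z(i)}$.

Fix $z\in\mathcal Z$, an integer $1\le k\le N_z$, and a parity. From every block of that parity, select the $k$-th column with $X(i)=z$, if there is one. The indicator $u$ of the selected columns is $K$-separated. Summing $u\otimes2^z$ over all choices gives the matrix with columns $2^{X(i)}$, using at most $2\sum_zN_z\le8K$ terms. The same holds for $Y$ and $Z$. Unit vectors supply the factors in coordinates $3,\dots,n$. ∎

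## 5 Single-Variable Function Approximation

Let $S$ be the cardinal cubic B-spline with support $[0,4]$. The following spaces are those of [1].

**Definition 2 (Spline spaces).** For an integer $r\ge0$, put $\lambda=2^{r+2}$. The space $\mathcal S_r$ is spanned on $[0,1]$ by

$$
S_{r,i}(x)=S\big((\lambda-3)x+4-i\big),\qquad i=1,\dots,\lambda.
$$

A *mixed-density spline* is an element of $\mathcal S_0+\dots+\mathcal S_r$.

The functions $S_{r,i}$ are nonnegative and sum to 1 on $[0,1]$, and their span contains all cubic polynomials. The support of $S_{r,i}$ is an interval $I_i$ of length $4/(\lambda-3)\le16/\lambda$.

The next lemma lets one exponential carry a whole separated family of Gaussian peaks. The shape of each peak does not depend on the family. This matters because Theorem 1 relies on cancellation between different products.

**Lemma 3.** *Let $\ell,w>0$, let $\Xi\subset\mathbb R$ be finite, and put $\gamma_\xi(x)=e^{-\pi\ell^2(x-\xi)^2}$. For all large $T$ there are functions $\phi_{\xi,T}$ on $[0,1]$, $\xi\in\Xi$, with these properties.*

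*(a) $0<\phi_{\xi,T}(x)\le\gamma_\xi(x)$, with equality when $|x-\xi|\le w$.*

*(b) Suppose that $c_\xi\ge0$ and that the points with $c_\xi>0$ are more than $2w+48/\lambda$ apart. Then there are $g_T\in\mathcal S_r$ such that $e^{g_T}-\sum_\xi c_\xi\phi_{\xi,T}\to0$ uniformly on $[0,1]$ as $T\to\infty$.*

*Proof.* Expand the quadratic $\ln\gamma_\xi$ as $\sum_iq_{\xi,i}S_{r,i}$, and take $T\ge\max_{\xi,i}|q_{\xi,i}|$. Set $q^T_{\xi,i}=q_{\xi,i}$ if $I_i$ meets $[\xi-w,\xi+w]$, and $q^T_{\xi,i}=-T$ otherwise. Define

$$
\phi_{\xi,T}=\exp\Big(\sum_iq^T_{\xi,i}S_{r,i}\Big).
$$

No coefficient has increased, and those active on $[\xi-w,\xi+w]$ are unchanged. This proves (a).

Put $d=16/\lambda$ and $J_\xi=[\xi-w-d,\xi+w+d]$. Outside $J_\xi$, the function $\phi_{\xi,T}$ equals $e^{-T}$. For (b), discard the points with $c_\xi=0$. The gaps between the remaining $J_\xi$ exceed $d$, so each $I_i$ meets at most one of them. Give $g_T$ the $i$-th coefficient $q^T_{\xi,i}+\ln c_\xi$ if $I_i$ meets $J_\xi$, and $-T$ if $I_i$ meets none.

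On $J_\xi\cap[0,1]$ one has $e^{g_T}=c_\xi\phi_{\xi,T}$, and every other summand is $O(e^{-T})$. At a point outside all the $J_\xi$, each active coefficient of $g_T$ is $-T$ or $-T+\ln c_\xi$ for some $\xi$. Both $e^{g_T}$ and the sum are therefore $O(e^{-T})$ there. ∎

## 6 ATLAS

**Definition 3 (ATLAS [1]).** For $M\ge1$, the class $\mathcal A_{M,r}$ consists of the functions

$$
A(\mathbf x)=\sum_{j=1}^nf_j(x_j)+\sum_{k=1}^M\frac1{k^2}\Big[\exp\Big(\sum_{j=1}^ng_{k,j}(x_j)\Big)-\exp\Big(\sum_{j=1}^nh_{k,j}(x_j)\Big)\Big],
$$

where $f_j,g_{k,j},h_{k,j}\in\mathcal S_0+\dots+\mathcal S_r$.

In [1] only the coefficients of the highest density are trainable. There are $n\lambda(2M+1)$ of them, and including the frozen ones less than doubles this count. Let $\mathcal A(P)$ be the union of the classes $\mathcal A_{M,r}$ with $n\lambda(2M+1)\le P$.

Call $\exp(\sum_jg_j(x_j))$ an *atom* if all $g_j\in\mathcal S_r$. Every linear combination of at most $M$ atoms belongs to $\mathcal A_{M,r}$. As in [1], one writes each coefficient as a difference of positive numbers and absorbs constants into the exponents. The upper bounds use only such combinations, so the frozen coefficients can all be zero.

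The lower bounds apply to a larger class.

**Definition 4 (Free-knot models).** The class $\mathcal F_{M,r}$ consists of the functions

$$
\sum_{j=1}^nf_j(x_j)+\sum_{k=1}^{2M}c_k\exp\Big(\sum_{j=1}^ng_{k,j}(x_j)\Big),\qquad c_k\in\mathbb R.
$$

Here each single-variable function is piecewise cubic on its own partition of $[0,1]$ into at most $2\lambda$ intervals. Continuity is not required.

A mixed-density spline has at most $\sum_{\rho\le r}(2^{\rho+2}-3)<2\lambda$ pieces. Hence $\mathcal A_{M,r}\subset\mathcal F_{M,r}$.

## 7 Methodology

A class of models $\mathcal G$ is assessed by its worst-case error

$$
E_{s,p}(\mathcal G)=\sup_{y\in\mathcal H^s}\ \inf_{A\in\mathcal G}\|y-A\|_p .
$$

The bounds are stated in terms of two resolutions, $R_*\le R$. Put $\kappa=M/\lambda^{n-1}$. If $\kappa\le1$, set $R=R_*=M^{1/(n-1)}$. If $\kappa>1$, set

$$
R=\big(M\lambda\log(2\kappa)\big)^{1/n},\qquad R_*=\big(M\lambda\min\{\log(2\kappa),\lambda\}\big)^{1/n}.
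$$

The two agree whenever $M\le2^{\lambda-1}\lambda^{n-1}$. For the density $r=4$ used in the main experiments of [1], this includes all $M\le2^{69}$.

For the upper bound, the target is split into frequency scales. Each scale is approximated by a lattice sum of Gaussians. Theorem 1 decomposes the binary digits of the lattice coefficients, and Lemma 3 turns each $K$-product into one atom. For the lower bound, the sign patterns of the models on a grid are counted and compared with those of smooth functions. Appendix A contains the full proofs.

## 8 Results

**Theorem 2 (Quantitative universal approximation).** *For each integer $m\ge1$ there are constants $C$ and $M_0$, depending only on $n$ and $m$, such that for all $M\ge M_0$, all $r\ge0$ and all $y\in C(\Omega)$,*

$$
\inf_{A\in\mathcal A_{M,r}}\|y-A\|_\infty\le C\,\omega_m(y,1/R_*).
$$

*Remark.* The right side tends to zero as $M\to\infty$, so this contains universality on the closed cube. The order $m$ is arbitrary, although the splines are only cubic.

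**Theorem 3 (Lower bound).** *For all $s>0$, $M\ge1$ and $r\ge0$,*

$$
E_{s,1}(\mathcal F_{M,r})\ge c\,R^{-s}.
$$

**Corollary 1 (Exact order in width and density).** *If $s>0$, $1\le p\le\infty$ and $1\le M\le2^{\lambda-1}\lambda^{n-1}$, then*

$$
E_{s,p}(\mathcal A_{M,r})\asymp E_{s,p}(\mathcal F_{M,r})\asymp R^{-s}.
$$

*Proof.* Here $R=R_*$. Apply Theorem 2 with $m=\lceil s\rceil$, Theorem 3, and $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$. When $M<M_0$, the number $R$ is bounded and $A=0$ gives the upper bound. ∎

*Remark.* Uniform knots were chosen in [1] to make training simpler. In this range that choice costs at most a constant factor in worst-case accuracy.

**Theorem 4 (Exact order in the parameter count).** *If $s>0$, $1\le p\le\infty$ and $P\ge12n$, then*

$$
E_{s,p}(\mathcal A(P))\asymp(P\log P)^{-s/n}.
$$

*The same order holds if each $\mathcal A_{M,r}$ in the union is replaced by $\mathcal F_{M,r}$.*

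*Remark.* Suppose that $M\lambda\asymp P$. By Theorem 2, every density with $\log P\le\lambda\le P^{1/n-\varepsilon}$ attains the optimal order, with constants depending on $\varepsilon>0$. By Theorem 3, the density $\lambda\asymp P^{1/n}$ of a full tensor-product spline loses the logarithm.

*Remark.* Consider any model whose value at each point is a polynomial of bounded degree in $P$ parameters. Examples are linear methods and low-rank tensor products of splines with fixed knots. Warren's argument, recalled in Section A.5, bounds its worst-case uniform error below by a constant times $P^{-s/n}$. ATLAS is therefore asymptotically more accurate than every such model, by a factor of order at least $(\log P)^{s/n}$.

## 9 Conclusion

The universal approximation theorem of [1] has been strengthened to an error estimate for every continuous function. On Hölder classes the optimal order in the parameter count is $(P\log P)^{-s/n}$. The joint order in width and density is determined for $M\le2^{\lambda-1}\lambda^{n-1}$.

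For larger $M$, the two bounds differ by a factor of at most $C(\log M)^{s/n}$, and the exact order is not settled here. This gap does not affect Theorem 4.

The results concern the existence of approximants and make no claim about gradient descent. The spline coefficients used are not uniformly bounded. By [5], no choice of parameters that is continuous in the target can achieve the logarithmic gain.

## A Analysis and mathematical proofs

### A.1 Classical theorems

Let $\mathcal T_\ell$ be the space of real trigonometric polynomials $\sum a_{\boldsymbol\nu}e^{2\pi\mathrm i\boldsymbol\nu\cdot\mathbf x}$ with $\boldsymbol\nu\in\frac12\mathbb Z^n$ and $|\boldsymbol\nu|_\infty\le\ell$. For periodic functions, $\|\cdot\|$ is the supremum norm over $\mathbb R^n$. Write $|v|_m=\max_{|\boldsymbol\alpha|=m}\|\partial^{\boldsymbol\alpha}v\|_\infty$. The following published facts are used.

**(F1) Smoothing [17].** For $y\in C(\Omega)$ and $0<h\le1$,

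$$
\inf_{v\in W^m_\infty(\Omega)}\big(\|y-v\|_\infty+h^m|v|_m\big)\le C\omega_m(y,h).
$$

**(F2) Extension and Jackson's theorem [18, 19].** Each $v\in W^m_\infty(\Omega)$ equals $v_0+\tilde v$ on $\Omega$, where $v_0$ is a polynomial of degree less than $m$, and $\tilde v$ is 2-periodic with $W^m_\infty$ norm at most $C|v|_m$. (Subtract a Taylor polynomial, extend, cut off and periodise.) For each $\ell\ge1$ there is $\tau\in\mathcal T_\ell$ with $\|\tilde v-\tau\|\le C\ell^{-m}|v|_m$.

**(F3) Bernstein's growth estimate [19].** If $\tau\in\mathcal T_\ell$ and $\mathbf u,\mathbf v\in\mathbb R^n$, then $|\tau(\mathbf u+\mathrm i\mathbf v)|\le e^{2\pi\ell|\mathbf v|_1}\|\tau\|$.

**(F4) Warren's bound [6, 20].** A list of $q$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables has at most $(8e\Delta(1+q/V))^V$ sign vectors in $\{-1,0,1\}^q$. This is the usual bound $(8e\Delta q/V)^V$, valid for $q\ge V$, after $V$ constant polynomials are added to the list.

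### A.2 Approximation at one scale

Fix $r$. For $\ell\in\{1,2,4,\dots\}$, put $Q=\min\{\ell,\lambda\}$ and

$$
\Phi(\ell)=\frac{\ell^n}{Q\,\min\{\log(2\ell/Q),\,Q\}}.
$$

For $\ell\le\lambda$ this equals $\ell^{n-1}$. For $\ell\ge\lambda$, doubling $\ell$ at most doubles the denominator. Since $n\ge2$,

$$
\Phi(1)=1,\qquad\Phi(2\ell)\ge2\Phi(\ell). \tag{2}
$$

**Lemma 4.** *Let $\ell$ be a power of two, $b\ge1$ an integer and $\tau\in\mathcal T_\ell$. There is a linear combination $A$ of at most $Cb^{2n+1}\Phi(\ell)$ atoms with $\|\tau-A\|_\infty\le C2^{-b}\|\tau\|$.*

*Proof.* Assume $\tau\ne0$.

*Step 1: a Gaussian lattice sum.* The function $\Gamma(\mathbf x)=e^{-\pi|\mathbf x|^2}$ is its own Fourier transform. Fix a real even Schwartz function $\psi$ with $\hat\psi=1/\Gamma$ on $[-1,1]^n$. Put

$$
\tau^\sharp=\tau*\ell^n\psi(\ell\,\cdot),\qquad B=\|\psi\|_{L_1(\mathbb R^n)}\|\tau\|.
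$$

Then $\tau^\sharp\in\mathcal T_\ell$, $\|\tau^\sharp\|\le B$ and $\tau^\sharp*\ell^n\Gamma(\ell\,\cdot)=\tau$.

Fix $\mathbf x$ and let $F(\mathbf u)=\tau^\sharp(\mathbf u)\Gamma(\ell(\mathbf x-\mathbf u))$. Poisson summation on the lattice $\Lambda=(b\ell)^{-1}\mathbb Z^n$ gives

$$
\sigma(\mathbf x):=b^{-n}\sum_{\boldsymbol\xi\in\Lambda}\tau^\sharp(\boldsymbol\xi)\Gamma(\ell(\mathbf x-\boldsymbol\xi))=\ell^n\sum_{\mathbf k\in\mathbb Z^n}\hat F(b\ell\mathbf k).
$$

The term $\mathbf k=0$ is $\tau(\mathbf x)$. For any other term, shift the contour in the Fourier integral by $\mathrm i\mathbf v$, where $v_j=-\operatorname{sgn}(k_j)/\ell$. On the shifted contour, $|\tau^\sharp|\le e^{2\pi n}B$ by (F3), and the modulus of the Gaussian grows by a factor of at most $e^{\pi n}$. Hence

$$
\ell^n|\hat F(b\ell\mathbf k)|\le e^{3\pi n}B\,e^{-2\pi b|\mathbf k|_1}.
$$

Summing over $\mathbf k\ne0$ gives $\|\tau-\sigma\|_\infty\le C2^{-b}B$.

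*Step 2: rounding and truncation.* Put $K=64b^2\ell/Q$, which is an integer, and $w=b/\ell$. For $i\in[KQ]$ let $\xi_i=(i-b^2)/(b\ell)$. For $\mathbf i\in[KQ]^n$ let $\boldsymbol\xi_{\mathbf i}=(\xi_{i_1},\dots,\xi_{i_n})$. Since $KQ>b\ell+2b^2$, these points include every point of $\Lambda$ within maximum-norm distance $w$ of $\Omega$.

Round the positive and negative parts of $\tau^\sharp(\boldsymbol\xi_{\mathbf i})/B$ to $b$ binary digits. This gives an array $a$ with

$$
|a_{\mathbf i}|\le B,\qquad|a_{\mathbf i}-\tau^\sharp(\boldsymbol\xi_{\mathbf i})|\le2^{-b}B,
$$

which is a linear combination of $2b$ arrays with entries in $\{0,1\}$. With the functions of Lemma 3, define

$$
\sigma_T(\mathbf x)=b^{-n}\sum_{\mathbf i\in[KQ]^n}a_{\mathbf i}\prod_{j=1}^n\phi_{\xi_{i_j},T}(x_j).
$$

Comparison with an integral in each coordinate gives

$$
b^{-n}\sum_{\boldsymbol\xi\in\Lambda}\Gamma(\ell(\mathbf x-\boldsymbol\xi))^{1/2}\le(b^{-1}+\sqrt2)^n\le3^n. \tag{3}
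$$

Let $\mathbf x\in\Omega$. A lattice point with $|\mathbf x-\boldsymbol\xi|_\infty\le w$ appears in both $\sigma$ and $\sigma_T$ with the same Gaussian factor, by Lemma 3(a). Its two coefficients differ by at most $2^{-b}B$. At every other lattice point, $\Gamma(\ell(\mathbf x-\boldsymbol\xi))^{1/2}\le e^{-\pi b^2/2}\le2^{-b}$. By Lemma 3(a) and (3), those points contribute at most $3^n2^{-b}B$ to either sum. Therefore

$$
\|\sigma-\sigma_T\|_\infty\le3^{n+1}2^{-b}B\quad\text{for all large }T.
$$

*Step 3: conversion to atoms.* One has $K^nQ^{n-1}=64^nb^{2n}\ell^n/Q$ and $\log K\ge\log(2\ell/Q)$. By Theorem 1, the array $a$ is a linear combination of at most $Cb^{2n+1}\Phi(\ell)$ $K$-products $u_1\otimes\dots\otimes u_n$. This decomposition does not depend on $T$. It expresses $\sigma_T$ as a fixed linear combination of the functions

$$
\prod_{j=1}^n\Big(\sum_{i\in[KQ]}u_j(i)\,\phi_{\xi_i,T}(x_j)\Big). \tag{4}
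$$

Within each factor, the centres with nonzero coefficient are separated by at least

$$
\frac K{b\ell}=\frac{64b}Q>\frac{2b}\ell+\frac{48}\lambda .
$$

So Lemma 3(b) applies to every factor. The factors are bounded uniformly in $T$, and hence the uniform distance from (4) to the set of atoms tends to zero as $T\to\infty$. Choose $T$ so large that replacing each product by an atom changes $\sigma_T$ by at most $2^{-b}B$. ∎

### A.3 Proof of Theorem 2

By (F1) with $h=1/R_*$, it suffices to show that

$$
\inf_{A\in\mathcal A_{M,r}}\|v-A\|_\infty\le CR_*^{-m}|v|_m\qquad\text{for }v\in W^m_\infty(\Omega). \tag{5}
$$

Write $v=v_0+\tilde v$ as in (F2).

*The polynomial part.* Replace each $x_j$ in $v_0$ by $(e^{\varepsilon x_j}-1)/\varepsilon$. The result is a linear combination of at most $m^n$ atoms with linear exponents. It tends to $v_0$ uniformly on $\Omega$ as $\varepsilon\to0$.

*The periodic part.* For $k\ge0$ choose $\tau_k\in\mathcal T_{2^k}$ with $\|\tilde v-\tau_k\|\le C2^{-km}|v|_m$. Put $\delta_0=\tau_0$ and $\delta_k=\tau_k-\tau_{k-1}$. Then $\delta_k\in\mathcal T_{2^k}$ and $\|\delta_k\|\le C2^{-km}|v|_m$.

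Given $J\ge0$, apply Lemma 4 to $\delta_0,\dots,\delta_J$ with $b_k=(m+1)(J-k)+1$. The sum of the approximants differs from $\tilde v$ on $\Omega$ by at most

$$
C|v|_m\Big(2^{-Jm}+\sum_{k=0}^J2^{-km-(m+1)(J-k)}\Big)\le C2^{-Jm}|v|_m .
$$

By (2), the number of atoms used is at most

$$
C\,\Phi(2^J)\sum_{k=0}^Jb_k^{2n+1}2^{-(J-k)}\le C_1\Phi(2^J),
$$

where $C_1\ge1$ depends only on $n$ and $m$.

*Choice of $J$.* Take $M_0=2\max\{C_1,m^n\}$, and let $J$ be maximal with $C_1\Phi(2^J)\le M/2$. The two parts together use at most $M$ atoms. It remains to prove $2^J\ge cR_*$.

By maximality and (2), there is a power of two $\ell\le C2^J$ with $\Phi(\ell)\ge M$.

If $\kappa\le1$, then either $\ell>\lambda\ge R_*$, or $\ell\le\lambda$ and $\ell^{n-1}\ge M$. In both cases $\ell\ge R_*$.

If $\kappa>1$, then $\ell>\lambda$, and

$$
\ell^n\ge M\lambda\min\{\log(2\ell/\lambda),\lambda\}.
$$

The minimum is at least 1, so $(\ell/\lambda)^n\ge\kappa$ and $\log(2\ell/\lambda)\ge\frac1n\log(2\kappa)$. Substituting this back gives $\ell^n\ge R_*^n/n$. This proves (5). ∎

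### A.4 Proof of Theorem 3

For a class $\mathcal G$ of functions on $\Omega$ and an integer $L\ge1$, let $\Sigma_L(\mathcal G)$ be the set of all sign arrays

$$
\Big(\operatorname{sgn}A\big((\mathbf i+\mathbf u)/L\big)\Big)_{\mathbf i\in[L]^n},\qquad A\in\mathcal G,\quad\mathbf u\in\Omega .
$$

**Lemma 5.** *With $Q=\min\{L,\lambda\}$,*

$$
\log|\Sigma_L(\mathcal F_{M,r})|\le CMQ\log\Big(\frac{2L}Q+\frac{L^n}{MQ}\Big).
$$

*Proof.* Put $K=\lceil L/Q\rceil$ and $N=n(2M+1)$. Let $g$ be one of the $N$ single-variable functions in a model, and suppose it acts on coordinate $j$.

The set $[L]$ splits into at most $3Q$ runs of consecutive integers, each of length at most $K$, on which $i\mapsto g((i+u_j)/L)$ is cubic. If $L\le\lambda$, use singletons. Otherwise, take the at most $2\lambda$ runs given by the pieces of $g$ and cut them at the multiples of $K$. The number of possible splittings is at most

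$$
\binom{L+3Q}{3Q}\le\Big(\frac{e(K+3)}3\Big)^{3Q}\le(4K)^{3Q}.
$$

Fix the splittings of all $N$ functions. On a run starting at $i_0$, the sampled values of $g$ are $\sum_{d=0}^3\alpha_d(i-i_0)^d$. The coefficients $\alpha_d$ absorb the shift $u_j$. If $g$ is one of the $f_j$, regard the $\alpha_d$ as variables. If $g$ occurs in an exponent, use the variables $z_d=e^{\alpha_d}$. The sampled values of $e^g$ are then the monomials

$$
z_0\,z_1^{\,i-i_0}z_2^{\,(i-i_0)^2}z_3^{\,(i-i_0)^3},
$$

of degree at most $4K^3$.

Together with the outer coefficients $c_k$, there are at most $V=13NQ$ variables. Each of the $L^n$ sampled values of the model is a fixed polynomial in them, of degree at most $5nK^3$. By (F4),

$$
|\Sigma_L(\mathcal F_{M,r})|\le(4K)^{3NQ}\big(40enK^3(1+L^n/V)\big)^V.
$$

Take logarithms, and use $K\le2L/Q$ and $MQ\le V\le CMQ$. ∎

**Lemma 6.** *If $\mathcal G$ consists of measurable functions and $\log|\Sigma_L(\mathcal G)|\le L^n/8$, then $E_{s,1}(\mathcal G)\ge cL^{-s}$.*

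*Proof.* Choose $\epsilon\in\{-1,1\}^{[L]^n}$ uniformly at random. By Hoeffding's inequality, it differs from a given sign array in fewer than $L^n/4$ places with probability at most $e^{-L^n/8}$. Since $2^{L^n/8}e^{-L^n/8}<1$, some $\epsilon$ differs from every member of $\Sigma_L(\mathcal G)$ in at least $L^n/4$ places.

Fix a nonzero smooth function $\eta\ge0$ with compact support in $(0,1)^n$, and put

$$
y_\epsilon(\mathbf x)=c_0L^{-s}\sum_{\mathbf i\in[L]^n}\epsilon_{\mathbf i}\,\eta(L\mathbf x-\mathbf i). \tag{6}
$$

The summands have disjoint supports. With $s=k+\alpha$, derivatives of order $d\le k+1$ are therefore bounded by $Cc_0L^{d-s}$. The increments of the $k$-th derivatives over a distance $h$ are at most $Cc_0L^{-\alpha}\min\{1,Lh\}\le Cc_0h^\alpha$. So $y_\epsilon\in\mathcal H^s$ for a small constant $c_0$.

Let $A\in\mathcal G$. For every shift $\mathbf u$, the sampled sign of $A$ differs from $\epsilon_{\mathbf i}$ at a quarter or more of the indices. Hence

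$$
\|y_\epsilon-A\|_1=\int_\Omega L^{-n}\sum_{\mathbf i}\Big|c_0L^{-s}\epsilon_{\mathbf i}\eta(\mathbf u)-A\Big(\frac{\mathbf i+\mathbf u}L\Big)\Big|\,d\mathbf u\ \ge\ \frac{c_0L^{-s}}4\int_\Omega\eta .
$$

This proves the lemma. ∎

To prove Theorem 3, take $L=\lceil\beta R\rceil\le2\beta R$, where $\beta\ge1$ will depend only on $n$. Let $Q=\min\{L,\lambda\}$.

If $\kappa\le1$, then $R\le\lambda$, so $R\le Q\le2\beta R$ and $R^n\le MQ\le2\beta R^n$. Lemma 5 gives

$$
\log|\Sigma_L(\mathcal F_{M,r})|\le C\beta\log(2\beta)\,R^n .
$$

If $\kappa>1$, then $R=\lambda(\kappa\log(2\kappa))^{1/n}$ lies between $\lambda$ and $2\kappa\lambda$. Thus $Q=\lambda$, and

$$
\frac{2L}Q\le8\beta\kappa,\qquad\frac{L^n}{MQ}\le(2\beta)^n\log(2\kappa).
$$

Lemma 5 now gives

$$
\log|\Sigma_L(\mathcal F_{M,r})|\le C\log(2\beta)\,M\lambda\log(2\kappa)=C\log(2\beta)\,R^n.
$$

Since $n\ge2$, both bounds are at most $\beta^nR^n/8\le L^n/8$ once $\beta$ is large. Lemma 6 completes the proof. ∎

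### A.5 Proof of Theorem 4

*Upper bound.* For bounded $P$, take $A=0$. For large $P$, choose $\lambda=2^{r+2}$ with $P^{1/(2n)}\le\lambda<2P^{1/(2n)}$, and put $M=\lfloor P/(3n\lambda)\rfloor$. Then

$$
n\lambda(2M+1)\le P,\qquad M\lambda\asymp P,\qquad\kappa\asymp P^{1/2}.
$$

For large $P$ one has $\log(2\kappa)\le\lambda$ and $R^n\asymp P\log P$. Corollary 1 gives the bound.

*Lower bound.* Let $\mathcal G$ be the union of the classes $\mathcal F_{M,r}$ with $n\lambda(2M+1)\le P$. There are at most $P^2$ of them. Take $L=\lceil\beta(P\log P)^{1/n}\rceil\le2\beta P$ with $\beta\ge1$. By Lemma 5,

$$
\log|\Sigma_L(\mathcal G)|\le2\log P+CP\log(3L^n)\le C\log(2\beta)\,P\log P.
$$

For large $\beta$ this is at most $L^n/8$. Lemma 6 gives $E_{s,1}(\mathcal G)\ge c(P\log P)^{-s/n}$, and $\mathcal A(P)\subset\mathcal G$. ∎

*Remark (Warren's bound for polynomial models).* Suppose the value of a model at each point is a polynomial of degree at most $\Delta$ in $P$ parameters. Fix $\mathbf u$ with $\eta(\mathbf u)>0$, and take $L=\lceil\beta P^{1/n}\rceil$. By (F4), the model has at most $(8e\Delta(1+(2\beta)^n))^P$ sign arrays on the points $(\mathbf i+\mathbf u)/L$. For large $\beta=\beta(n,\Delta)$ this is less than $2^{L^n}$, so some $\epsilon$ is missed. The function (6) then has uniform distance at least $c_0\eta(\mathbf u)L^{-s}$ from the model, whatever its parameters. This is the lower bound of order $P^{-s/n}$ quoted in Section 8.
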